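# Tight Per-action High-probability Swap-regret Bounds for Multi-agent Bandits in Unknown General-sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent who repeatedly plays an unknown general-sum game and observes only the reward of her chosen arm. With $K$ arms and $T$ rounds, Huang and Pan [2023] bound her realized swap regret by $O(K\sqrt{T\log(K/\delta)})$ with probability $1-\delta$. We strengthen this to a separate guarantee for every arm. If arm $a$ has been played $n_a$ times, the gain from replacing it by any other arm is

$$O\left(\sqrt{L\cdot\min\Big\{T,\ \log T\cdot\sum\nolimits_{c}\min\{n_a,n_c\}\Big\}}\right),\qquad L=\log\frac{K\log T}{\delta}.$$

This holds against adaptive adversaries, for all arms and horizons at once. Summing over the arms recovers the earlier bound, apart from the $\log\log T$ inside $L$. It also replaces the leading factor $K$ by the number of arms that are not strictly dominated. In particular, each arm has regret $O(\sqrt{KL\,n_a\log T})$, however rarely it is played. We prove that this last bound is optimal up to a constant factor, logarithms included, for small $\delta$ and polynomially long horizons.

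## 1 INTRODUCTION

In a *multi-armed bandit*, a learner selects one of $K$ arms in each round and sees the reward of that arm alone. When several learners share a network link or a wireless channel, their choices affect each other's rewards. Huang and Pan [2023] call this setting *multi-agent bandits in an unknown general-sum game (MAB-UG)*. To any one agent, the others act as an adaptive adversary.

Let $R_{a,b}$ be the reward that an agent would have gained by playing $b$ whenever she played $a$. Her *swap regret* is $\sum_a\max_bR_{a,b}$. If it is sublinear for every agent, empirical play approaches the set of correlated equilibria. The main theorem of Huang and Pan [2023, Theorem 5.3] bounds it by $O(K\sqrt{T\log(K/\delta)})$ with probability $1-\delta$.

That guarantee charges about $\sqrt T$ for every arm, including arms that are useless in the game being played. It also says nothing about an individual arm played fewer than $K\sqrt T$ times, since every play of that arm could have been a mistake.

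Our main contribution is an efficient algorithm, *learning for correlated equilibrium with sponsored implicit exploration (LCE-SIX)*, that satisfies

$$R_{a,b}=O\Big(\sqrt{L\min\{T,\ M_a\log T\}}\Big),\qquad M_a:=\sum_c\min\{n_a,n_c\}\le Kn_a .$$

It has the following consequences.

- If only $k$ arms are not strictly dominated, the swap regret against arbitrary opponents is $O(k\sqrt{LT})$ plus a term polylogarithmic in $T$. The agent need not know $k$.
- If all agents run LCE-SIX, the leading factor is the number of the agent's arms used in some correlated equilibrium.
- The incentive to deviate *conditional on* playing $a$ is $\tilde O(\sqrt{K/n_a})$.

A second tuning replaces play counts by losses and gives a high-probability small-loss swap-regret bound. We also show that the smallest $\Gamma$ for which $R_{a,b}\le\sqrt{\Gamma n_a}$ can be guaranteed is $\Theta(K\log T\log(1/\delta))$, in the range specified in Corollary 6.2. When all arms are played equally often, our total bound remains of order $K\sqrt{LT}$. We do not reduce this worst-case order.

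The difficulty is that exploration is itself subject to the guarantee. To keep $R_{a,b}$ small, the agent must sample $b$ while she is playing $a$. Those samples count towards the regret of $b$, whose allowance may be only polylogarithmic in $T$. We therefore give every pair $(a,b)$ its own learning rate, which decreases as the estimate of $b$ accumulates optimistic bias on behalf of $a$. The exploration of $b$ decreases with that rate, and the accumulated bias pays for the slower learning.

Sec. 2 reviews earlier work and Sec. 3 states the model. Sec. 4 presents the algorithm, Sec. 5 its guarantees, and Sec. 6 the lower bound. Sec. 7 concludes. The longer proofs are in the appendices.

## 2 RELATED WORKS

**Swap regret with bandit feedback:** Blum and Mansour [2007] reduced swap regret to external regret. Stoltz [2005] and Ito [2020] improved the resulting pseudo-regret bound. Jin et al. [2022] and Huang and Pan [2023] gave high-probability bounds. Table 1 lists these results.

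Ito's reduction comes closest to a count-dependent guarantee. It adds up the external regrets of $K$ subroutines, each run only in the rounds where it is selected. This controls the total in expectation, but not the regret of a single arm. Dagan et al. [2024] and Kontogiannis et al. [2026] treat large action sets, with slower rates in $T$.

**Table 1: Swap-regret guarantees with bandit feedback**

| Work | Bound | Regret notion |
|---|---|---|
| Blum and Mansour [2007] | $O(\sqrt{K^3T\log K})$ | total, pseudo-regret |
| Stoltz [2005] | $O(K\sqrt{T\log K})$ | total, pseudo-regret |
| Ito [2020] | $O(K\sqrt T)$ | total, pseudo-regret |
| Jin et al. [2022] | $O(K\sqrt{T\log(K/\delta)})$ | total, conditionally expected |
| Huang and Pan [2023] | $O(K\sqrt{T\log(K/\delta)})$ | total, realized |
| Theorem 5.4, count tuning | $O(\sqrt{L\min\{T,M_a\log T\}})$ | each arm, realized |
| Theorem 5.4, loss tuning | $O(\sqrt{KL\,Y_a\log T})$, with $Y_a$ the loss incurred on $a$ | each arm, realized |

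**Adaptive guarantees:** With full information, per-action bounds follow from algorithms for time-selection functions [Blum and Mansour, 2007]. Lu et al. [2025] and Hait et al. [2025] adapt to the sparsity of the swap function in that setting. With bandit feedback, even adapting to all time intervals is impossible [Daniely et al., 2015].

For bandit external regret, high-probability small-loss bounds are known [Lykouris et al., 2018]. So are algorithms that do well in both stochastic and adversarial environments [Bubeck and Slivkins, 2012]. Gerchinovitz and Lattimore [2016] and Bacchiocchi et al. [2026] prove high-probability lower bounds for external regret.

**Techniques we build on:** Playing a stationary distribution of pairwise weights is classical [Hart and Mas-Colell, 2000, Stoltz and Lugosi, 2005]. Our weight update and its potential argument are those of Adapt-ML-Prod [Gaillard et al., 2014]. Implicit exploration (IX) is due to Kocák et al. [2014], and Lemma 5.1 extends the concentration argument of Neu [2015]. Our lower bound uses a tree of arms, as do Dagan et al. [2024] and Peng and Rubinstein [2024], together with geometrically growing stages as in Auer and Chiang [2016]. The new ingredient in the upper bound is the coupling of arm-specific IX parameters to bias-dependent learning rates, analyzed in Lemma 5.3.

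## 3 PROBLEM FORMULATION

### 3.1 THE MAB-UG MODEL

There are $N$ agents. Agent $i$ has a finite arm set $A_i$ and an unknown reward function $u_i:\prod_jA_j\to[0,1]$. In each round, the agents draw their arms independently given the past, and each observes only her own reward.

Fix one agent and drop her index. She has $K\ge2$ arms and draws $a^t\sim p^t$ in round $t$. Let $y_a^t\in[0,1]$ be one minus the reward that arm $a$ would earn against the others' current actions. Except in Sec. 5.2, the vector $y^t$ may be chosen by any randomized adaptive adversary. This covers time-varying reward functions.

We write $\mathbf E_t$ for expectation given everything before round $t$ and the vector $y^t$. Under this conditioning, $a^t$ has distribution $p^t$. Logarithms are natural unless a base is shown.

### 3.2 REGRET NOTIONS

Define

$$n_a^T=\sum_{t\le T}\mathbf 1[a^t=a],\qquad Y_a^T=\sum_{t\le T}\mathbf 1[a^t=a]y_a^t,\qquad Z_{a,b}^T=\sum_{t\le T}\mathbf 1[a^t=a]y_b^t,$$

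and put $R_{a,b}^T=Y_a^T-Z_{a,b}^T$ and $M_a^T=\sum_c\min\{n_a^T,n_c^T\}$. Then

$$R_{a,b}^T\le Y_a^T\le n_a^T\le M_a^T\le\min\{T,Kn_a^T\}.\tag{1}$$

We omit the superscript $T$ when it is clear.

For a class $\mathcal F$ of maps from arms to arms, the realized swap regret is

$$R^{\rm swa}(T,\mathcal F)=\max_{F\in\mathcal F}\sum_aR_{a,F(a)}^T .$$

Huang and Pan call this the instantaneous swap regret. We write $R^{\rm swa}(T)$ when $\mathcal F$ contains all maps.

**Definition 3.1.** A distribution $\mathbf P$ over action profiles is an *$\epsilon$-correlated equilibrium* if, for every agent $i$ and all $a,b\in A_i$,

$$\sum_{\mathbb A_{-i}}\mathbf P(a;\mathbb A_{-i})\big(u_i(b;\mathbb A_{-i})-u_i(a;\mathbb A_{-i})\big)\le\epsilon .$$

This is the pairwise definition used by Huang and Pan.

## 4 THE LCE-SIX ALGORITHM

The inputs are $\delta\in(0,1)$ and a horizon bound $H\ge4$ that is a power of two. Sec. 5.1 removes the need for $H$. Set

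$$\Lambda=2+\log_2H\ge4,\qquad L=\log(2K^2\Lambda/\delta)>3 .$$

Each arm has a base scale $\lambda_a^t=2+\sqrt{B_a^t/L}$, where $B_a^t$ follows one of two rules:

- **Count tuning:** $B_a^t=\min\{t,\Lambda\bar M_a^t\}$, where $\bar M_a^t=1+\sum_c\min\{n_c^{t-1},n_a^{t-1}+1\}$. Note that $\bar M_a^t=M_a^t$ if $a^t=a$.
- **Loss tuning:** $B_a^t=1+Y_a^{t-1}$.

Each ordered pair $a\ne b$ has a weight $w_{a,b}^t$, an accumulated bias $S_{a,b}^{t-1}$, and an inverse learning rate

$$\sigma_{a,b}^t=\min\Big\{H,\ \lambda_a^t+\frac{S_{a,b}^{t-1}}{12L}\Big\}.\tag{2}$$

The agent samples from the stationary distribution of the continuous-time Markov chain with rates $w_{a,b}^t/\sigma_{a,b}^t$:

$$\sum_{a\ne b}p_a^t\frac{w_{a,b}^t}{\sigma_{a,b}^t}=p_b^t\sum_{c\ne b}\frac{w_{b,c}^t}{\sigma_{b,c}^t}\quad\text{for all }b.\tag{3}$$

The IX parameter, loss estimate and relative bias of arm $b$ are

$$\gamma_b^t=4\max_{a\ne b}\frac{p_a^t}{\sigma_{a,b}^t},\qquad \hat y_b^t=\frac{\mathbf 1[a^t=b]y_b^t}{p_b^t+\gamma_b^t},\qquad g_b^t=\frac{\gamma_b^t}{p_b^t+\gamma_b^t}.\tag{4}$$

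We call the maximizing arm, with ties broken by index, the *sponsor* of $b$ in round $t$.

**Algorithm 1: LCE-SIX**

1. Set $w_{a,b}^1=1$ and $S_{a,b}^0=0$ for all $a\ne b$.
2. For $t=1,\dots,H$:
   - Compute $p^t$ from (2) and (3), play $a^t\sim p^t$, and observe $y^t_{a^t}$.
   - Compute the quantities in (4).
   - For all $a\ne b$, set $S_{a,b}^t=S_{a,b}^{t-1}+p_a^tg_b^t\hat y_b^t$, compute $\sigma^{t+1}_{a,b}$, and set

$$w_{a,b}^{t+1}=\left[w_{a,b}^t\left(1+\frac{p_a^t(\hat y_a^t-\hat y_b^t)}{\sigma_{a,b}^t}\right)\right]^{\sigma_{a,b}^t/\sigma_{a,b}^{t+1}}.\tag{5}$$

Both $\lambda_a^t$ and $\sigma_{a,b}^t$ are nondecreasing in $t$. Since $B_a^t\le t$, we have $2\le\lambda_a^t\le\sigma_{a,b}^t\le H$ for $t\le H+1$. From (4), for $a\ne b$,

$$\frac{p_a^t\hat y_b^t}{\sigma_{a,b}^t}\le\frac{g_b^t}{4},\qquad \mathbf E_t\hat y_b^t=(1-g_b^t)y_b^t,\qquad p_a^t\hat y_a^t=\mathbf 1[a^t=a](1-g_a^t)y_a^t.\tag{6}$$

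In particular, the weights remain positive, so (3) determines a unique positive distribution.

## 5 ANALYTICAL RESULTS FOR LCE-SIX

### 5.1 REGRET BOUND

For $T\le H$, define

$$\hat Z_{a,b}=\sum_{t\le T}p_a^t\hat y_b^t,\qquad C_a=\sum_{t\le T}\mathbf 1[a^t=a]y_a^tg_a^t,\qquad E_a=\sum_{t\le T}\frac{\mathbf 1[a^t=a]y_a^t}{\lambda_a^t}.$$

The quantity $C_a$ is the part of arm $a$'s own loss that the estimator leaves out. It is the cost of exploring $a$.

The first lemma shows that $\hat Z_{a,b}$ is optimistic by a margin proportional to $S_{a,b}$.

**Lemma 5.1.** *With probability at least $1-\delta/2$, for all $T\le H$ and $a\ne b$,*

$$\hat Z_{a,b}+\tfrac12S_{a,b}\le\big(1+1/\sigma_{a,b}^{T+1}\big)Z_{a,b}+2L\sigma_{a,b}^{T+1}.$$

**Lemma 5.2.** *On every trajectory, for all $T\le H$ and $a\ne b$,*

$$Y_a-C_a\le\hat Z_{a,b}+\tfrac14S_{a,b}+E_a+L\sigma_{a,b}^{T+1}.$$

To bound the exploration cost, we split the sponsors at a play-count threshold $\tau$. Let

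$$k_b(\tau)=\big|\{c\ne b:n_c^T\ge\tau\}\big|,\qquad D(\tau)=\sum_{t\le T}\frac{\mathbf 1[n_{a^t}^{t-1}<\tau]}{\lambda_{a^t}^t}.$$

**Lemma 5.3.** *With probability at least $1-\delta/2$, for all $T\le H$, all arms $b$, and all $\tau\in\{0,1,2,4,\dots,H\}$,*

$$C_b\le10\sqrt{L\Lambda\,k_b(\tau)\,Y_b}+16D(\tau)+20L.\tag{7}$$

*Under the count tuning, $D(\tau)\le4\sqrt{L\sum_c\min\{n_c,\tau\}}$ on every trajectory.*

*Proof Sketch.* If $a$ sponsors $b$, then $\mathbf 1[a^t=b]y_b^t(g_b^t)^2$ is exactly four times the increment of $S_{a,b}$ divided by $\sigma_{a,b}^t$. By (2), these terms sum to $O(L\Lambda)$ per sponsor before $\sigma_{a,b}$ reaches $H$. Cauchy–Schwarz then gives the first term of (7). Sponsors with fewer than $\tau$ plays are instead charged through their own plays. Appendix A proves all three lemmas. □

**Theorem 5.4.** *Against any adaptive adversary, with probability at least $1-\delta$, LCE-SIX satisfies the following for all $T\le H$ and all arms $a,b$. Under the count tuning,*

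$$R_{a,b}^T\le80\sqrt{L\min\{T,\Lambda M_a^T\}}.\tag{8}$$

*Under the loss tuning,*

$$R_{a,b}^T\le15\sqrt{KL\Lambda\,Y_a^T}.\tag{9}$$

*Proof Sketch.* Combining Lemmas 5.1 and 5.2 leaves the terms $3L\sigma_{a,b}^{T+1}-S_{a,b}/4$. By (2), their sum is at most $3L\lambda_a^{T+1}$, so all dependence on $b$ disappears. For (8), apply Lemma 5.3 with $\tau\approx n_a$ and with $\tau=H$. For (9), apply it with $\tau=0$. Appendix B gives the details. □

**Corollary 5.5.** *On the event of Theorem 5.4, statements (i)–(iii) hold under the count tuning and (iv) holds under the loss tuning.*

*(i) For every class $\mathcal F$,*

$$R^{\rm swa}(T,\mathcal F)\le80\max_{F\in\mathcal F}\sum_{a:F(a)\ne a}\sqrt{L\min\{T,\Lambda M_a\}}\le80K\sqrt{LT}.$$

*(ii) If some $k$ arms account for all but $m$ of the plays, then*

$$R^{\rm swa}(T)\le80k\sqrt{LT}+80K\sqrt{L\Lambda m}.$$

*(iii) Suppose that each arm $a$ outside a set $A^\ast$ of size $k$ is dominated with margin $\Delta_a>0$. That is, some distribution $q$ satisfies $y_a^t-\sum_bq_by_b^t\ge\Delta_a$ in every round. With $\Gamma=6400KL\Lambda$, each such arm has $n_a\le\Gamma/\Delta_a^2$, and*

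$$R^{\rm swa}(T)\le80k\sqrt{LT}+\sum_{a\notin A^\ast}\Gamma/\Delta_a .$$

*(iv) Let $Y^\ast=\min_F\sum_ty^t_{F(a^t)}$ be the loss of the best swap function. Then*

$$R^{\rm swa}(T)\le15K\sqrt{L\Lambda Y^\ast}+225K^2L\Lambda .$$

*Proof.* Part (i) sums (8). For (ii), use (1) and $\sum_a\sqrt{Kn_a}\le K\sqrt m$, where the sum runs over the remaining arms.

For (iii), we have $\Delta_an_a\le\sum_bq_bR_{a,b}\le\max_bR_{a,b}\le\sqrt{\Gamma n_a}$. Hence $n_a\le\Gamma/\Delta_a^2$ and $\max_bR_{a,b}\le\Gamma/\Delta_a$.

For (iv), write $R=R^{\rm swa}(T)$, so that $\sum_aY_a=Y^\ast+R$. Summing (9) gives $R\le15K\sqrt{L\Lambda(Y^\ast+R)}$. Solving this quadratic inequality proves the claim. □

Taking $H=\Theta(T)$, the last bound in (i) has the order of Huang and Pan's theorem whenever $T\le e^{K/\delta}$. For longer horizons, our time-uniform guarantee costs an additive $\log\log T$ in $L$.

**Unknown horizons.** Restart the algorithm in epochs $j=1,2,\dots$ of length $H_j=2^{2^j}$, with confidence parameters $2^{-j}\delta$. Every epoch begun by time $T$ has $\Lambda_j=2^j+2=O(\log 4T)$ and $L_j=O(\log(K\log(4T)/\delta))$. Regret is additive over epochs, and the values of $M_a$ and $Y_a$ within an epoch are at most their overall values. Moreover, $\sum_j\sqrt{\Lambda_j}=O(\sqrt{\log4T})$, and the square roots of the elapsed epoch lengths sum to $O(\sqrt T)$. Thus, up to absolute constants, (8) and (9) hold for all $T\ge1$ at once, with $\Lambda=\log 4T$ and $L=\log(K\log(4T)/\delta)$.

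### 5.2 CONVERGENCE TO CORRELATED EQUILIBRIA

Suppose the game is fixed and every agent runs the count tuning with parameters $H$ and $\delta/N$. In this subsection, let $K=\max_i|A_i|$ and $L=\log(2NK^2\Lambda/\delta)$. Let $\hat{\mathbf P}^T$ be the empirical distribution of the action profiles.

**Theorem 5.6.** *With probability at least $1-\delta$, the following hold for all $T\le H$.*

*(i) $\hat{\mathbf P}^T$ is an $80\sqrt{L/T}$-correlated equilibrium.*

*(ii) For every agent $i$, every arm $a$ she has played $n_a\ge1$ times, and every $b\in A_i$,*

$$\mathbf E_{\mathbb A\sim\hat{\mathbf P}^T}\big[u_i(b;\mathbb A_{-i})-u_i(\mathbb A)\ \big|\ a_i=a\big]\le80\sqrt{KL\Lambda/n_a}.$$

*(iii) Let $k_i$ be the number of arms of agent $i$ that have positive probability in some exact correlated equilibrium. For a constant $\kappa$ depending only on the game,*

$$R_i^{\rm swa}(T)\le80k_i\sqrt{LT}+\kappa\sqrt{L\Lambda}\,(LT)^{1/4}.$$

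*Proof.* Take a union bound over the agents in Theorem 5.4. The quantities to be bounded in (i) and (ii) are $R_{a,b}/T$ and $R_{a,b}/n_a$, so both claims follow from (8) and (1).

For (iii), let $A_i^\ast$ be the set of those $k_i$ arms. The linear program that maximizes $\mathbf P(a_i\notin A_i^\ast)$ over correlated equilibria is feasible and has value zero. By duality, there are multipliers $\alpha_{j,a,b}\ge0$ such that every profile $\mathbb A$ satisfies

$$\mathbf 1[a_i\notin A_i^\ast]\le\sum_{j,a,b}\alpha_{j,a,b}\,\mathbf 1[a_j=a]\big(u_j(b;\mathbb A_{-j})-u_j(\mathbb A)\big).$$

Summing over the rounds and using (8), agent $i$ plays outside $A_i^\ast$ at most $80\|\alpha\|_1\sqrt{LT}$ times. Now apply Corollary 5.5(ii). □

Part (ii) is informative once an arm has been played $\tilde O(K)$ times, even if its empirical frequency tends to zero.

### 5.3 TIME AND SPACE COMPLEXITY

LCE-SIX stores $O(K^2)$ numbers. Each round takes $O(K^2)$ operations on reals and one stationary-distribution computation, for which $O(K^3)$ operations suffice. Huang and Pan's algorithm has the same requirements.

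## 6 A MATCHING LOWER BOUND

Under either tuning, $R_{a,b}\le\sqrt{\Gamma n_a}$ with $\Gamma=O(KL\Lambda)$. We show that the product of these three factors is needed, even if every arm is credited with $\nu$ additional plays.

**Theorem 6.1.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $K\ge2$ and $0<\delta\le\delta_0$, let $\nu$ be an integer with $1\le\Gamma\le\nu$, and let $T\ge K\nu/c$. Suppose that an algorithm guarantees, against every adaptive adversary and with probability at least $1-\delta$,*

$$R_{a,b}^T\le\sqrt{\Gamma(n_a^T+\nu)}\quad\text{for all }a,b.\tag{10}$$

*Then*

$$\Gamma\ge cK\log\frac{T}{K\nu}\,\log\frac1\delta .$$

*Proof Sketch.* A binary tree of arms forces the agent to play $\Omega(K)$ leaves heavily, one after another. A separate *probe* arm is worse on average than the root, so (10) limits how often it can be played. However, each time the play count of a leaf doubles, the agent must test with confidence $1-\delta$ whether the probe has become better. There are $\Omega(K\log(T/(K\nu)))$ such tests, and all of them are charged to the probe. Appendix C gives the proof. □

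**Corollary 6.2.** *Let $\delta$ be at most a small enough absolute constant and at most $1/(K\log T)$, and let $T\ge(K\log(1/\delta))^4$. The smallest $\Gamma$ for which $R_{a,b}^T\le\sqrt{\Gamma n_a^T}$ can be guaranteed for all $a,b$ with probability $1-\delta$ is $\Theta(K\log T\log(1/\delta))$.*

*Proof.* With $H=\Theta(T)$, we have $L=O(\log(1/\delta))$, so Theorem 5.4 gives the upper bound. For the lower bound, put $\nu=\lceil\sqrt T\rceil$. If $\Gamma>\nu$, then $\Gamma\ge T^{1/4}K\log(1/\delta)$, which suffices. Otherwise, apply Theorem 6.1 to $\max\{\Gamma,1\}$, using $T/(K\nu)\ge T^{1/4}\ge1/c$. For small $\delta$, the resulting lower bound exceeds one and therefore applies to $\Gamma$. □

Since $M_a\le Kn_a$, the factor $L\Lambda$ multiplying $M_a$ in (8) is also optimal in this range.

## 7 CONCLUSION

An agent with bandit feedback can bound the swap regret of each arm in terms of how often she has used it. The optimal coefficient in such a bound is $\Theta(K\log T\log(1/\delta))$ in the range of Corollary 6.2. The resulting total regret adapts to dominated arms and equilibrium supports, and a second tuning adapts to small losses. It remains open whether one tuning can achieve (8) and (9) together.

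## References

P. Auer and C.-K. Chiang. An Algorithm with Nearly Optimal Pseudo-regret for Both Stochastic and Adversarial Bandits. *COLT*, 2016.

F. Bacchiocchi, T. Cesari, and R. Colomboni. An Efficient Minimax-Optimal Algorithm for Adversarial $m$-Set Bandits. arXiv:2608.12231, 2026.

A. Blum and Y. Mansour. From External to Internal Regret. *JMLR*, 8, 2007.

S. Bubeck and A. Slivkins. The Best of Both Worlds: Stochastic and Adversarial Bandits. *COLT*, 2012.

Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From External to Swap Regret 2.0. *STOC*, 2024. arXiv:2310.19786.

A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly Adaptive Online Learning. *ICML*, 2015.

P. Gaillard, G. Stoltz, and T. van Erven. A Second-order Bound with Excess Losses. *COLT*, 2014.

S. Gerchinovitz and T. Lattimore. Refined Lower Bounds for Adversarial Bandits. *NeurIPS*, 2016.

S. Hait, P. Li, H. Luo, and M. Zhang. Comparator-Adaptive $\Phi$-Regret: Improved Bounds, Simpler Algorithms, and Applications to Games. arXiv:2505.17277, 2025.

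S. Hart and A. Mas-Colell. A Simple Adaptive Procedure Leading to Correlated Equilibrium. *Econometrica*, 68(5), 2000.

Z. Huang and J. Pan. A Near-optimal High-probability Swap-regret Upper Bound for Multi-agent Bandits in Unknown General-sum Games. *UAI*, 2023.

S. Ito. A Tight Lower Bound and Efficient Reduction for Swap Regret. *NeurIPS*, 2020.

C. Jin, Q. Liu, Y. Wang, and T. Yu. V-Learning: A Simple, Efficient, Decentralized Algorithm for Multiagent RL. *ICLR Workshop on Gamification and Multiagent Solutions*, 2022.

T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient Learning by Implicit Exploration in Bandit Problems with Side Observations. *NeurIPS*, 2014.

A. Kontogiannis, V. Pollatos, P. Mertikopoulos, and I. Panageas. Efficient Swap Regret Minimization in Combinatorial Bandits. arXiv:2602.02087, 2026.

Z. Lu, Y. J. Sun, and Z. Zhang. Sparsity-Based Interpolation of External, Internal and Swap Regret. *COLT*, 2025.

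T. Lykouris, K. Sridharan, and É. Tardos. Small-loss Bounds for Online Learning with Partial Information. *COLT*, 2018.

G. Neu. Explore No More: Improved High-probability Regret Bounds for Non-stochastic Bandits. *NeurIPS*, 2015.

B. Peng and A. Rubinstein. Fast Swap Regret Minimization and Applications to Approximate Correlated Equilibria. *STOC*, 2024. arXiv:2310.19647.

G. Stoltz. *Incomplete Information and Internal Regret in Prediction of Individual Sequences*. PhD thesis, Université Paris-Sud, 2005.

G. Stoltz and G. Lugosi. Internal Regret in On-line Portfolio Selection. *Machine Learning*, 59, 2005.

## A PROOFS OF LEMMAS 5.1–5.3

We use Ville's inequality in the following form. If $\xi_t$ is determined by the end of round $t$ and $\mathbf E_te^{\xi_t}\le1$, then with probability at least $1-e^{-L}$, every partial sum of the $\xi_t$ is at most $L$. We also use

$$\log(1+x)\ge x-x^2\qquad(x\ge-1/2).\tag{11}$$

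**Proof of Lemma 5.1.** Fix $a\ne b$ and $\mu\in\{1/2,1/4,\dots,1/H\}$. In a round with $\mu\le1/\sigma_{a,b}^t$, write $g=g_b^t$ and put

$$X=\mu p_a^t\hat y_b^t(1+g/2),\qquad X'=\mu(1+\mu)\mathbf 1[a^t=a]y_b^t .$$

By (6), $0\le X\le g/2$. Hence $e^X\le1+X+X^2\le1+X(1+g/2)$. Since $(1-g)(1+g/2)^2\le e^{-g}e^g=1$,

$$\mathbf E_te^X\le1+\mu p_a^ty_b^t(1-g)(1+g/2)^2\le1+\mu p_a^ty_b^t .$$

By (11), $e^{-X'}\le1-\mu\mathbf 1[a^t=a]y_b^t$, so $\mathbf E_te^{-X'}\le1-\mu p_a^ty_b^t$. At most one of $X$ and $X'$ is nonzero. Thus $e^{X-X'}=e^X+e^{-X'}-1$, and $\mathbf E_te^{X-X'}\le1$.

Let $\xi_t=X-X'$ in these rounds and $\xi_t=0$ in all others. Apply Ville's inequality and a union bound over the at most $K^2\Lambda$ triples $(a,b,\mu)$. With probability at least $1-\delta/2$,

$$\hat Z_{a,b}+\tfrac12S_{a,b}\le(1+\mu)Z_{a,b}+L/\mu\qquad\text{whenever }\mu\le1/\sigma_{a,b}^{T+1}.$$

Here we used that $\sigma_{a,b}^t$ is nondecreasing. To finish, let $1/\mu$ be the smallest power of two that is at least $\sigma_{a,b}^{T+1}$. □

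**Proof of Lemma 5.2.** Put $r_{a,b}^t=p_a^t(\hat y_a^t-\hat y_b^t)$. Equation (3) gives

$$\sum_{a\ne b}w_{a,b}^tr_{a,b}^t/\sigma_{a,b}^t=0,$$

where the sum is over all ordered pairs. For $x>0$ and $0<\alpha\le1$, we have $x^\alpha\le\alpha x+1-\alpha\le x+\log(1/\alpha)$. Applying this to (5) and summing over pairs and rounds yields

$$\sum_{a\ne b}w_{a,b}^{T+1}\le\sum_{a\ne b}\Big(1+\log\frac{\sigma_{a,b}^{T+1}}{\sigma_{a,b}^1}\Big)\le K^2(1+\log H)\le e^L .$$

Fix a pair and omit its subscripts. By (5),

$$\sigma^{t+1}\log w^{t+1}=\sigma^t\log w^t+\sigma^t\log(1+r^t/\sigma^t).$$

By (6), $r^t/\sigma^t\ge-1/4$. Telescoping and using (11),

$$\sum_{t\le T}r^t\le L\sigma^{T+1}+\sum_{t\le T}(r^t)^2/\sigma^t .$$

The left side equals $Y_a-C_a-\hat Z_{a,b}$ by (6). Since $\hat y_a^t\hat y_b^t=0$, (6) also gives

$$\frac{(r^t)^2}{\sigma^t}\le\frac{\mathbf 1[a^t=a]y_a^t}{\lambda_a^t}+\frac14p_a^tg_b^t\hat y_b^t .$$

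These terms sum to $E_a+S_{a,b}/4$. □

**Proof of Lemma 5.3.** Fix $b$ and $\tau$. Call round $t$ *heavy* if the sponsor $a$ of $b$ satisfies both $n_a^{t-1}\ge\tau$ and $\sigma_{a,b}^t<H$. Call it *light* otherwise. This classification is determined before the round.

*Heavy rounds.* If $a$ is the sponsor, then (4) gives

$$\mathbf 1[a^t=b]y_b^t(g_b^t)^2=\gamma_b^tg_b^t\hat y_b^t=\frac{4(S_{a,b}^t-S_{a,b}^{t-1})}{\sigma_{a,b}^t}.\tag{12}$$

For fixed $a$, put $x^t=2+S_{a,b}^t/(12L)$ and $z^t=(x^t-x^{t-1})/\sigma_{a,b}^t$. The right side of (12) is $48Lz^t$, and $0\le z^t\le1$ by (6).

The rounds with $\sigma_{a,b}^t<H$ form an initial segment. In those rounds, $x^{t-1}\le\sigma_{a,b}^t$, so $x^t\le2H$ and

$$z^t\le2\log(1+z^t)\le2\log(x^t/x^{t-1}).$$

As $x^0=2$, the $z^t$ sum to at most $2\log H\le2\Lambda$ over the segment.

At most $k_b(\tau)$ arms sponsor a heavy round by time $T$. Therefore (12) sums to at most $96L\Lambda k_b(\tau)$ over the heavy rounds. By Cauchy–Schwarz, these rounds contribute at most $\sqrt{96L\Lambda k_b(\tau)Y_b}$ to $C_b$.

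*Light rounds.* Let

$$X_t=\mathbf 1[t\text{ is light},\,a^t=b]\,g_b^t,\qquad d_t=\mathbf 1[n_{a^t}^{t-1}<\tau]/\lambda_{a^t}^t .$$

Both lie in $[0,1]$. In a light round with sponsor $a$, either $\gamma_b^t\le4/H$, or $n_a^{t-1}<\tau$ and $\gamma_b^t\le4p_a^t/\lambda_a^t$. Since $p_b^tg_b^t\le\gamma_b^t$, every round satisfies

$$\mathbf E_tX_t\le4/H+4\mathbf E_td_t .$$

On $[0,1]$, we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Ville's inequality therefore applies to $X_t-2\mathbf E_tX_t$ and to $\frac12\mathbf E_td_t-d_t$. Over all $b$ and $\tau$, there are $(K+1)\Lambda\le K^2\Lambda$ such sequences. With probability at least $1-\delta/2$, for all $b$, $\tau$ and $T\le H$,

$$\sum_{t\le T}X_t\le8+8\sum_{t\le T}\mathbf E_td_t+L\le8+16D(\tau)+17L\le16D(\tau)+20L .$$

Adding the two contributions proves (7).

*The bound on $D(\tau)$.* Exactly $m=\sum_c\min\{n_c,\tau\}$ rounds contribute to $D(\tau)$. Under the count tuning,

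$$\frac1{\lambda_{a^t}^t}\le\sqrt{\frac Lt}+\sqrt{\frac L{\Lambda M_{a^t}^t}} .$$

The first terms sum to at most $2\sqrt{Lm}$.

For the second terms, label a round $(i,j)$ if the played arm is the $j$-th arm to receive its $i$-th play. In such a round, $M_{a^t}^t\ge ij$. Let $s_i=|\{c:n_c\ge i\}|$, so that $\sum_{i\le\tau}s_i=m$. Then

$$\sum_{i\le\tau}\sum_{j\le s_i}\frac1{\sqrt{ij}}\le2\sum_{i\le\tau}\sqrt{s_i/i}\le2\sqrt{m(1+\log H)}\le2\sqrt{m\Lambda}.$$

Thus the second terms also sum to at most $2\sqrt{Lm}$. □

## B PROOF OF THEOREM 5.4

Work on the events of Lemmas 5.1 and 5.3. We may assume that $R_{a,b}>0$, so $a\ne b$, $n_a\ge1$ and $Z_{a,b}<Y_a$. Lemmas 5.1 and 5.2 give

$$R_{a,b}\le C_a+E_a+Z_{a,b}/\sigma_{a,b}^{T+1}+3L\sigma_{a,b}^{T+1}-\tfrac14S_{a,b}.$$

The third term is at most $Y_a/\lambda_a^{T+1}\le E_a$. By (2), the last two terms sum to at most $3L\lambda_a^{T+1}$.

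Under either tuning, $B_a^t\ge Y_a^t$ whenever $a^t=a$. Summing over the rounds in which $Y_a^t$ increases,

$$E_a\le\sqrt L\sum_t\frac{Y_a^t-Y_a^{t-1}}{\sqrt{Y_a^t}}\le2\sqrt{LY_a}.$$

Consequently,

$$R_{a,b}\le C_a+4\sqrt{LY_a}+3\sqrt{LB_a^{T+1}}+6L.\tag{13}$$

*Count tuning.* Put $U=\min\{T,\Lambda M_a\}$. By (1), $R_{a,b}\le Y_a\le U$. Since $n_a\ge1$, we have $\bar M_a^{T+1}\le2M_a$ and hence $B_a^{T+1}\le2U$.

First take $\tau=H$ in Lemma 5.3. Then $k_a(\tau)=0$ and $\sum_c\min\{n_c,\tau\}=T$, so

$$C_a\le64\sqrt{LT}+20L.$$

Next take the smallest power of two $\tau\ge n_a$. Then $k_a(\tau)Y_a\le M_a$ and $\sum_c\min\{n_c,\tau\}\le2M_a$. Using $\Lambda\ge4$,

$$C_a\le10\sqrt{L\Lambda M_a}+64\sqrt{2LM_a}+20L\le64\sqrt{L\Lambda M_a}+20L .$$

Together these give $C_a\le64\sqrt{LU}+20L$. By (13) and $R_{a,b}\le U$,

$$R_{a,b}\le73\sqrt{LU}+\min\{U,26L\}\le80\sqrt{LU}.$$

*Loss tuning.* Take $\tau=0$, so that $D(\tau)=0$ and $C_a\le10\sqrt{KL\Lambda Y_a}+20L$. Also, $3\sqrt{LB_a^{T+1}}\le3\sqrt{LY_a}+2L$. By (13), $R_{a,b}\le Y_a$ and $K\Lambda\ge8$,

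$$R_{a,b}\le10\sqrt{KL\Lambda Y_a}+7\sqrt{LY_a}+\min\{Y_a,28L\}\le15\sqrt{KL\Lambda Y_a}.\qquad\square$$

## C PROOF OF THEOREM 6.1

All $O(\cdot)$ terms in this proof hide absolute constants, and $c$ and $\delta_0$ are taken sufficiently small.

**Step 1: Reduction to a time-uniform guarantee.** Suppose that (10) first fails at a time $t\le T$, for the pair $(a,b)$. From then on, an adversary can give arm $a$ loss one and every other arm loss zero. Each further play of $a$ raises the left side by one and the right side by at most $\frac12\sqrt{\Gamma/\nu}\le\frac12$. The failure therefore persists until $T$. It follows that, against every adversary, with probability at least $1-\delta$,

$$R_{a,b}^t\le\Delta\,\phi(n_a^t)\quad\text{for all }a,b\text{ and }t\le T,\tag{14}$$

where

$$\Delta=\tfrac1{32}\sqrt{\Gamma/\nu},\qquad \phi(n)=32\sqrt{\nu(n+\nu)}.$$

Note that $\Delta\le1/32$ and $\Delta^2\nu\ge2^{-10}$. For $\rho\ge1$, the inequality $\rho\phi(n)\le(n+\nu)/2+512\rho^2\nu$ shows that

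$$n\le x+\rho\phi(n)\quad\Longrightarrow\quad n\le2x+1025\rho^2\nu.\tag{15}$$

**Step 2: The base instance.** Let $m$ be the largest power of two with $m\le K/2$, so $m>K/4$. Reserve one arm, denoted $0$, as the probe. Identify $2m-1$ other arms with the nodes of a complete binary tree with $m$ leaves. Any remaining arms are *spare*.

Put $\ell=\lfloor T/m\rfloor\ge T/K$, and consider the first $T'=m\ell\ge T/2$ rounds. Assign consecutive epochs of $\ell$ rounds to the leaves, from left to right. A node is *active* during the epochs of the leaves in its subtree. The losses are as follows.

- An active node of height $h$ has loss $\frac12-\Delta\big(1+\frac1{h+1}\big)$. Leaves have height zero.
- Inactive nodes and spare arms have loss $\frac12$.
- The probe has independent $\mathrm{Bernoulli}(1/2)$ losses.

Let $P$ denote probability in this instance.

**Step 3: Many leaves are played heavily while active.** Suppose that (14) holds. Comparing any tree or spare arm $v$ with the root shows that, at all times,

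$$(\text{inactive plays of }v)\le(\text{active plays of }v)+\phi(n_v).\tag{16}$$

Indeed, each inactive play contributes at least $\Delta$ to this regret, and each active play contributes at least $-\Delta$. By (15), a spare arm has $O(\nu)$ plays, and a leaf with $x_v$ active plays satisfies

$$n_v\le4x_v+1025\nu\quad\text{at all times}.\tag{17}$$

Now let $v$ have height $h\ge1$. Put $q=h(h+1)$ and $\phi_v=\phi(n_v^{T'})$. Let $x'$ and $x''$ count the plays of $v$ while its first and second child, respectively, are active. An active child is better than $v$ by $\Delta/q$. When $v$ is inactive, it ties with both children.

Apply (14) against each child at the end of that child's active period. This gives

$$x'/q\le\phi_v,\qquad x''/q-2x'\le\phi_v .$$

Together with (16), these imply $n_v\le(2q+1)^2\phi_v$. Hence $n_v\le1025(2q+1)^4\nu$ by (15). There are $m2^{-h}$ nodes of height $h$, and $\sum_h2^{-h}h^8$ converges. The internal nodes therefore receive $O(K\nu)$ plays in total.

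For the probe, put $\nu_1=2^{14}\nu$. Its successive observed losses may be read from an i.i.d. $\mathrm{Bernoulli}(1/2)$ sequence. By Chebyshev's inequality, the centered sum of the first $\nu_1$ entries is at least $-\Delta\nu_1/2$, except with probability at most $1/(\Delta^2\nu_1)\le1/16$. On this event, a $\nu_1$-th play of the probe would make its regret against the root at least $\Delta\nu_1/2>\Delta\phi(\nu_1)$, contradicting (14).

Thus there is an event $G$, with $P(G)\ge1-\delta-1/16\ge1/2$, on which (14) holds and the probe has fewer than $\nu_1$ plays. On $G$, the bounds above give

$$T'\le4\sum_{v\text{ leaf}}x_v+O(K\nu).$$

Since $T\ge K\nu/c$, it follows that $\sum_vx_v\ge m\ell/8$. Each $x_v$ is at most $\ell$, so at least $m/16$ leaves have $x_v\ge\ell/16$.

**Step 4: A poorly explored stage.** Put

$$\nu_j=2^{j-1}\nu_1,\qquad J=\Big\lfloor\log_2\frac{\ell}{16\nu_1}\Big\rfloor\ge\frac12\log\frac T{K\nu}\ge1 .$$

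For a leaf $v$ and $1\le j\le J$, *stage* $(v,j)$ consists of the rounds of $v$'s epoch that begin with its number of active plays in $[\nu_j,2\nu_j)$. The stage is *completed* if that number reaches $2\nu_j$. The $mJ$ stages are disjoint, and on $G$ at least $mJ/16$ of them are completed.

Let $z=32\nu_1/(mJ)$. On $G$, fewer than $mJ/32$ stages contain more than $z$ plays of the probe. Also, (17) gives $n_v\le9\nu_j$ at the completion of stage $(v,j)$.

By averaging, there is a fixed stage $(v,j)$ for which the following event $\mathcal E$ has $P(\mathcal E)\ge1/64$: the stage is completed, it contains at most $z$ plays of the probe, and $n_v\le9\nu_j$ at its completion. This event depends only on the agent's actions.

**Step 5: Change of measure.** Define a second instance, with probability $P'$, by one modification. In each round of stage $(v,j)$ preceded by at most $z$ probe plays within that stage, draw the probe's loss from $\mathrm{Bernoulli}(1/2-8\Delta)$. This is a valid adaptive adversary.

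At most $z+1$ modified losses are observed. For $\varepsilon\le1/4$, the binary relative entropy satisfies

$$\mathrm{kl}(\tfrac12,\tfrac12-\varepsilon)=-\tfrac12\log(1-4\varepsilon^2)\le4\varepsilon^2.$$

By the chain rule, the laws of the observed histories satisfy

$$\mathrm{KL}(P\|P')\le256\Delta^2(z+1)\le\frac{2^{17}\Gamma}{mJ}+\frac14.\tag{18}$$

Under $P'$, condition on an observed history in $\mathcal E$. Every round of the stage is then modified. The unobserved probe losses affect neither the agent nor this adversary, so they remain independent with their prescribed means.

Consider $R_{v,0}$ at the completion of the stage. Inactive plays of $v$ contribute zero in conditional expectation. Its first $\nu_j$ active plays contribute $-2\Delta$ each, and the next $\nu_j$ contribute $6\Delta$ each. The conditional mean is therefore $4\Delta\nu_j$, and the conditional variance is at most $9\nu_j/4$.

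Since $\Delta^2\nu_j\ge16$, Chebyshev's inequality shows that, with conditional probability at least $1/2$,

$$R_{v,0}\ge2\Delta\nu_j>\Delta\phi(9\nu_j).$$

This violates (14), so $P'(\mathcal E)\le2\delta$.

Finally, data processing and the inequality $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$ give

$$\frac1{64}\log\frac1{2\delta}-\log2\le\mathrm{KL}(P\|P').$$

Together with (18) and $\delta\le\delta_0$, this yields

$$\Gamma=\Omega\big(mJ\log(1/\delta)\big)=\Omega\Big(K\log\frac T{K\nu}\,\log\frac1\delta\Big).\qquad\square$$
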